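# A Short Proof of the Convergence Rates in Functional Linear Regression with Nonignorable Missing Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Clinical outcomes that are predicted from curves or images are often missing for reasons related to the outcome itself. For this setting, Li, Xie, Feng, Ibrahim and Zhu (2018) combined a functional linear model with an exponential tilting model. They established consistency and convergence rates for two principal component estimators, one with exact imputation and one with kernel imputation. We give a short, self-contained proof of both theorems. The setting is theirs: normal errors, a known tilting parameter, scalar covariates that are not collinear with the functional one, and polynomial conditions on the eigenvalues, the slope coefficients and the number of components. The kernel estimator also requires bounded covariates, a Lipschitz response model, a small ball condition, and a suitable kernel and bandwidth. We write both sets of estimating equations as one projected linear equation and bound its error by testing it against a single vector. The argument needs no expansion of empirical eigenfunctions, and it gives sharper rates under weaker assumptions.

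**Keywords:** Convergence rate; exponential tilting; functional principal components; Galerkin method; kernel imputation; nonignorable missing data.

## 1. Introduction

Functional linear regression is a standard way to predict a scalar outcome from a curve or a medical image. With complete data, its theory is well developed. Hall and Horowitz (2007) obtained optimal rates for the estimator based on functional principal component analysis (FPCA), and Shin (2009) added scalar covariates. Cardot and Johannes (2010) treated projection estimators in a fixed basis as Galerkin solutions of an operator equation. Hörmann and Kidziński (2015) and Wahl (2018) analyzed prediction by FPCA without requiring consecutive eigenvalues to be separated.

Missing outcomes bring a further difficulty. Under missingness at random, Cheng (1994) studied kernel imputation, and Ferraty et al. (2013) studied mean estimation with functional covariates. For nonignorable missingness, Kim and Yu (2011) showed how to impute by exponentially tilting the distribution of the respondents, and Tang et al. (2014) carried this over to general estimating equations.

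Li et al. (2018) joined these two lines of work. Their Theorems 1 and 2 give existence, uniqueness, consistency and rates for the FPCA estimator with exact and with kernel imputation, when the tilting parameter is known. Their article defers the proofs to a supplement with thirteen lemmas. We have not consulted that supplement and use none of its lemmas. We know of no other proof.

Our purpose is to derive both theorems from three short lemmas. The first bounds the part of the slope that is lost by truncation. The second shows that a projected linear equation is stable under small perturbations. It handles the functional and scalar coefficients together, so the profiled equation for the scalar coefficients never has to be analyzed. The third compares kernel imputation with exact imputation, and it involves no principal components.

The ingredients are classical. Lemma 1 uses the sin Θ argument of Davis and Kahan (1970), with a lower comparison rank as in Wahl (2018). Lemma 2 adapts the Céa–Strang argument from finite element theory (Ciarlet, 1978), in the Galerkin spirit of Cardot and Johannes (2010). Lemma 3 uses the tilting identity of Kim and Yu (2011) and a binomial calculation familiar from Györfi et al. (2002). Our contribution is the reduction to these steps, each of which is proved below.

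Section 2 describes the model and the estimators. Section 3 states the assumptions and results, and recovers the two theorems of Li et al. (2018) as Corollary 1. The Supplementary Material, included at the end, contains the proofs.

## 2. Functional Linear Regression for Missing Responses

### 2.1 Model Setup

The covariate $X=(Z,W)$ takes values in the Hilbert space $\mathcal H=L^2[0,1]\times\mathbb R^p$. The response $Y$ is observed when $\delta=1$ and missing when $\delta=0$. The model of Li et al. (2018) is

$$Y=\langle\theta_0,Z\rangle+\beta_0^TW+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2),\tag{2.1}$$

$$\operatorname{logit}\Pr(\delta=1\mid X,Y)=G(X)+\phi Y,\tag{2.2}$$

where $G$ is an unknown function. Put $u_0=(\theta_0,\beta_0)$ and $\gamma=-\phi$, so that $Y=\langle X,u_0\rangle+\varepsilon$. The sample consists of $n$ independent copies $(\delta_i,X_i,Y_i)$.

We write $x\otimes y$ for the operator $f\mapsto\langle y,f\rangle x$, and set

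$$\Gamma=E(Z\otimes Z),\qquad \hat\Gamma=\frac1n\sum_{i=1}^nZ_i\otimes Z_i,\qquad S=E(X\otimes X).$$

Let $(\lambda_j,v_j)$ and $(\hat\lambda_j,\hat v_j)$ be the eigenvalues, in nonincreasing order, and orthonormal eigenfunctions of $\Gamma$ and $\hat\Gamma$. Operators carry the operator norm unless the Hilbert–Schmidt norm is specified. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

### 2.2 Estimation Method

For a function $F=F(X,Y)$ with values in a separable Hilbert space, let $F_i=F(X_i,Y_i)$. Put $T=\delta e^{\gamma Y}$ and define

$$m_F(x)=\frac{E(TF\mid X=x)}{E(T\mid X=x)},\qquad w_{il}=\frac{K(D_{il}/h)\,T_l}{\sum_{l'=1}^nK(D_{il'}/h)\,T_{l'}}.$$

Here $K$ is a kernel, $h=h_n$ is a bandwidth, and

$$D_{il}=w_0\|Z_i-Z_l\|+(1-w_0)\|W_i-W_l\|.$$

Li et al. (2018) write the first norm as $\{\sum_{j=1}^n\langle Z_i-Z_l,\hat v_j\rangle^2\}^{1/2}$. This is the same number, since the $Z_i$ lie in the span of $\hat v_1,\dots,\hat v_n$. We set $w_{il}=0$ when its denominator vanishes. The averages with exact and with kernel imputation are

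$$\hat{\mathbb M}F=\frac1n\sum_{i=1}^n\{\delta_iF_i+(1-\delta_i)m_F(X_i)\},\qquad
\tilde{\mathbb M}F=\frac1n\sum_{i=1}^n\Big\{\delta_iF_i+(1-\delta_i)\sum_{l=1}^nw_{il}F_l\Big\}.$$

Let $\mathbb M$ be either average, let $k=k_n$ be a deterministic truncation level, and write $\theta=\sum_{j\le k}r_j\hat v_j$. The estimating equations of Li et al. (2018) are

$$\hat\lambda_jr_j=\mathbb M\{\langle Z,\hat v_j\rangle(Y-\beta^TW)\}\quad(j\le k),\qquad
\mathbb M\{W(Y-\beta^TW-\langle Z,\theta\rangle)\}=0,\tag{2.3}$$

where the $\hat v_j$ are held fixed inside conditional expectations. We denote the solution by $(\hat\theta,\hat\beta)$ when $\mathbb M=\hat{\mathbb M}$, and by $(\tilde\theta,\tilde\beta)$ when $\mathbb M=\tilde{\mathbb M}$.

If $\hat\lambda_k>0$, the first $k$ equations determine $\theta$ from $\beta$. Substituting into the last equation gives the profiled equations $U(\beta)=0$ and $\tilde U(\beta)=0$ of Li et al. (2018). These therefore have a unique solution exactly when (2.3) does.

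We keep the equations together instead. Define $V=\operatorname{span}(\hat v_1,\dots,\hat v_k)\times\mathbb R^p$ and

$$A=\begin{pmatrix}\hat\Gamma&\mathbb M(Z\otimes W)\\ \mathbb M(W\otimes Z)&\mathbb M(W\otimes W)\end{pmatrix},\qquad g=\mathbb M(YX).$$

Then (2.3) says that $u=(\theta,\beta)$ satisfies

$$u\in V,\qquad\langle Au-g,d\rangle=0\quad\text{for all }d\in V,\tag{2.4}$$

as one sees by taking $d=(\hat v_j,0)$ and $d\in\{0\}\times\mathbb R^p$. We write $(\hat A,\hat g)$ and $(\tilde A,\tilde g)$ for the two versions of $(A,g)$.

## 3. Theoretical Results

For exact imputation we impose the following conditions.

**(C.1)** $EZ=0$, $E\|Z\|^4<\infty$, $E\|W\|^2<\infty$, $\varepsilon$ is independent of $X$, and $\phi$ is known.

**(C.2)** For some $a>0$ and some integer $L\ge2$, $\lambda_j-\lambda_{Lj}\ge cj^{-a-1}$ for all large $j$.

**(C.3)** $\theta_0=\sum_j\langle\theta_0,v_j\rangle v_j$, with $|\langle\theta_0,v_j\rangle|\le Cj^{-b}$ for some $b>1/2$.

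**(C.4)** With $\xi_j=\lambda_j^{-1/2}\langle Z,v_j\rangle$, the matrix $\mathcal J=E(WW^T)-\sum_jE(W\xi_j)E(W\xi_j)^T$ is positive definite.

**(C.5)** $k\to\infty$ and $k^{2a+2}/n\to0$.

**Remark 1.** These conditions follow from (A.1)–(A.9) of Li et al. (2018), with the same $a$ and $b$.

- Their (A.2), (A.5), (A.6) and (A.9) give (C.1), because $E\|Z\|^4\le\sup_tEZ(t)^4$.
- Their eigenvalue condition (A.3) gives (C.2). Indeed, (C.2) holds with a large $L$ whenever $\lambda_j\asymp j^{-a-1}$. It also holds with $L=2$ under the spacing condition $\lambda_j-\lambda_{j+1}\ge cj^{-a-1}$ of Hall and Horowitz (2007).
- Their (A.4) gives the bound in (C.3), with $b>1+a/2$. The expansion in (C.3) is the usual identifiability convention. It is implicit in their theorems, since a component of $\theta_0$ orthogonal to every $v_j$ has no effect on the data.
- Their (A.8) is (C.4). Their (A.7) requires $k\to\infty$ and $k^{5a+3}/n\to0$, which implies (C.5).

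**Theorem 1.** *Assume (2.1), (2.2) and (C.1)–(C.5). With probability tending to one, $\hat\lambda_k>0$ and (2.3) with $\mathbb M=\hat{\mathbb M}$ has exactly one solution. It satisfies*

$$\|\hat\theta-\theta_0\|+\lambda_k^{-1/2}\|\hat\beta-\beta_0\|=O_p\big(k^{1/2-b}+k^{a+1}n^{-1/2}\big)=o_p(1).$$

**Remark 2.** The choice $k\asymp n^{1/(2a+2b+1)}$ gives $\|\hat\theta-\theta_0\|=O_p(n^{-(b-1/2)/(2a+2b+1)})$. The corresponding rate in Li et al. (2018) is $n^{-(b-1-a/2)/(4a+2b+1)}$. We do not claim that our rate is optimal.

Kernel imputation requires four more conditions.

**(D.1)** $X$ takes values in a bounded set $\mathcal X$ on which $G$ is Lipschitz.

**(D.2)** $0<w_0<1$, and $c_11_{[0,1]}\le K\le c_21_{[0,1]}$ for some positive constants $c_1,c_2$.

**(D.3)** There is a positive function $\psi$ such that, for all small $\tau>0$ and almost every $(z,\omega)$ under the law of $X$,
$$\Pr(\|Z-z\|\le\tau,\ \|W-\omega\|\le\tau)\ge\psi(\tau).$$

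**(D.4)** $k^{a+1}\rho_n\to0$, where $\rho_n=h+\{n\psi(h)\}^{-1/2}$.

**Remark 3.** These conditions follow from (B.1)–(B.6) of Li et al. (2018). Their (B.4) asks for the bound in (D.3) at every point of a ball. Read literally, this cannot hold in infinite dimension, where a ball contains infinitely many disjoint balls of equal radius. We require the bound only almost everywhere. In that form it holds whenever $X$ has compact support, since finitely many balls of radius $\tau/2$ and positive probability then cover the support. An example is $W=1$ and $Z=\sum_jj^{-(a+1)/2}\xi_jv_j$, with the $\xi_j$ independent and uniform on $[-\sqrt3,\sqrt3]$.

**Theorem 2.** *Assume (2.1), (2.2), (C.1)–(C.5) and (D.1)–(D.4). With probability tending to one, $\hat\lambda_k>0$ and (2.3) with $\mathbb M=\tilde{\mathbb M}$ has exactly one solution. It satisfies*

$$\|\tilde\theta-\theta_0\|+\lambda_k^{-1/2}\|\tilde\beta-\beta_0\|=O_p\big(k^{1/2-b}+k^{a+1}n^{-1/2}+\lambda_k^{-1}\rho_n\big)=o_p(1).$$

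Condition (C.2) gives $ck^{-a-1}\le\lambda_k\le\lambda_1$. Inserting these bounds and enlarging the powers of $k$, we obtain Theorems 1 and 2 of Li et al. (2018) in full.

**Corollary 1.** *Under the assumptions of Theorem 1, and hence under (A.1)–(A.9) of Li et al. (2018), the equation $U(\beta)=0$ has a unique root with probability tending to one. The estimators are consistent, and*

$$\|\hat\beta-\beta_0\|=O_p\big(k^{1/2-b}+k^{2a+1}n^{-1/2}\big),\qquad
\|\hat\theta-\theta_0\|=O_p\big(k^{1+a/2-b}+k^{(5a+3)/2}n^{-1/2}\big).$$

*Under the assumptions of Theorem 2, and hence when their (B.1)–(B.6) are added, the equation $\tilde U(\beta)=0$ has a unique root with probability tending to one. The estimators are consistent, and*

$$\|\tilde\beta-\beta_0\|=O_p\big(k^{1/2-b}+k^{2a+1}n^{-1/2}+k^{(a+1)/2}\rho_n\big),$$

$$\|\tilde\theta-\theta_0\|=O_p\big(k^{1+a/2-b}+k^{(5a+3)/2}n^{-1/2}+k^{a+1}\rho_n\big).$$

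We do not treat their separate results on the endpoint weights $w_0\in\{0,1\}$ and on computation.

## Supplementary Material

### S1. Lemmas

Conditions (C.1)–(C.5) are in force throughout, and $n$ is large enough that $\lambda_k\le1$. Let $\eta=\|\hat\Gamma-\Gamma\|$. Variances of independent Hilbert-valued variables add, and the Hilbert–Schmidt norm dominates the operator norm, so $E\eta^2\le E\|Z\|^4/n$. Together with (C.2) and (C.5), this gives

$$\eta=O_p(n^{-1/2}),\qquad\lambda_k^{-1}\le Ck^{a+1}=o(n^{1/2}).\tag{S.1}$$

The only perturbation result that we quote is Weyl's inequality: $|\hat\lambda_j-\lambda_j|\le\eta$ for all $j$. Let $\hat Q$ be the orthogonal projection of $L^2[0,1]$ onto the orthogonal complement of $\hat v_1,\dots,\hat v_k$.

**Lemma 1.** $\|\hat Q\theta_0\|=O_p(k^{1/2-b}+k^{a+1}n^{-1/2})$.

*Proof.* Let $\kappa=\lfloor k/L\rfloor$, and let $P$ be the orthogonal projection onto the span of $v_1,\dots,v_\kappa$. On this span, $\Gamma$ has an inverse of norm $1/\lambda_\kappa$. Also, $\hat Q\hat\Gamma=\hat Q\hat\Gamma\hat Q$ has norm $\hat\lambda_{k+1}$. Hence

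$$\lambda_\kappa\|\hat QP\|\le\|\hat Q\Gamma P\|\le\hat\lambda_{k+1}\|\hat QP\|+\eta\le\lambda_{k+1}\|\hat QP\|+2\eta.$$

By (C.2), $\lambda_\kappa-\lambda_{k+1}\ge\lambda_\kappa-\lambda_{L\kappa}\ge ck^{-a-1}$, so $\|\hat QP\|\le Ck^{a+1}\eta$. By (C.3),

$$\|\hat Q\theta_0\|\le\|\theta_0-P\theta_0\|+\|\hat QP\|\,\|\theta_0\|\le Ck^{1/2-b}+Ck^{a+1}\eta.$$

Now apply (S.1). ∎

For $u=(f,\beta)\in\mathcal H$ and a bounded operator $A$ on $\mathcal H$, define

$$|u|_k^2=\lambda_k\|f\|^2+\|\beta\|^2,\qquad\zeta(A)=\sup_{|u|_k\le1,\ |d|_k\le1}|\langle(A-S)u,d\rangle|.$$

Note that $\|u\|\le\lambda_k^{-1/2}|u|_k$.

**Lemma 2.** *Let $A=A_n$ be any random bounded operators on $\mathcal H$, not necessarily self-adjoint, with $\zeta(A)=o_p(1)$. Let $g=g_n$ be any random elements of $\mathcal H$. With probability tending to one, $\hat\lambda_k>0$, equation (2.4) has exactly one solution $u=(\theta,\beta)$, and*

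$$\|\theta-\theta_0\|+\lambda_k^{-1/2}\|\beta-\beta_0\|\le C\big(\|\hat Q\theta_0\|+\lambda_k^{-1}\|g-Au_0\|\big).$$

*Proof.* Write $\|d\|_S^2=\langle Sd,d\rangle=E\langle X,d\rangle^2$, and let $d=(f,\alpha)\in\mathcal H$. The $\xi_j$ are orthonormal random variables, and $\langle Z,f\rangle$ lies in their closed span. The squared distance from $\alpha^TW$ to that span is $\alpha^T\mathcal J\alpha$. Thus $\|d\|_S^2\ge\alpha^T\mathcal J\alpha$. By (C.4) and the triangle inequality,

$$\|\alpha\|\le C\|d\|_S,\qquad\langle\Gamma f,f\rangle^{1/2}\le\|d\|_S+(E\|W\|^2)^{1/2}\|\alpha\|\le C\|d\|_S.$$

We work on the event $\eta\le\lambda_k/4$, whose probability tends to one by (S.1). On this event, Weyl's inequality gives $\hat\lambda_k>0$ and

$$\langle\Gamma f,f\rangle\ge(\hat\lambda_k-\eta)\|f\|^2\ge\tfrac12\lambda_k\|f\|^2\quad\text{if }\hat Qf=0,$$

$$\langle\Gamma f,f\rangle\le(\hat\lambda_k+\eta)\|f\|^2\le2\lambda_k\|f\|^2\quad\text{if }\hat Qf=f.$$

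With $t=(\hat Q\theta_0,0)$, it follows that for a constant $C_0$,

$$|d|_k\le C_0\|d\|_S\quad(d\in V),\qquad\|t\|_S\le\sqrt2\,|t|_k.\tag{S.2}$$

We restrict further to the event $\zeta(A)\le1/(2C_0^2)$, whose probability also tends to one. Then every nonzero $d\in V$ satisfies

$$\langle Ad,d\rangle\ge\|d\|_S^2-\zeta(A)|d|_k^2\ge\tfrac12\|d\|_S^2>0.$$

So the square linear system (2.4) is nonsingular and has exactly one solution $u$.

Since $u_0-t\in V$, we may test (2.4) against $d=u-u_0+t$. Using (S.2), we get

$$\begin{aligned}\tfrac12\|d\|_S^2\le\langle Ad,d\rangle&=\langle g-Au_0,d\rangle+\langle St,d\rangle+\langle(A-S)t,d\rangle\\
&\le\lambda_k^{-1/2}\|g-Au_0\|\,|d|_k+\|t\|_S\|d\|_S+\zeta(A)|t|_k|d|_k\\
&\le C\big(\lambda_k^{-1/2}\|g-Au_0\|+|t|_k\big)\|d\|_S.\end{aligned}$$

Therefore

$$|u-u_0|_k\le C_0\|d\|_S+|t|_k\le C\big(\lambda_k^{-1/2}\|g-Au_0\|+\lambda_k^{1/2}\|\hat Q\theta_0\|\big).$$

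Dividing by $\lambda_k^{1/2}$ proves the lemma. ∎

The missingness mechanism enters through the identity of Kim and Yu (2011). By (2.2), $E(T\mid X,Y)=e^{G(X)}E(1-\delta\mid X,Y)$. With $q(X)=E(1-\delta\mid X)>0$, this gives

$$E(T\mid X)=e^{G(X)}q(X),\qquad m_F(X)=\frac{E\{(1-\delta)F\mid X\}}{q(X)}.\tag{S.3}$$

Write $\mu=m_\varepsilon$ for the imputed value of the error $\varepsilon=Y-\langle X,u_0\rangle$. Then

$$m_{X\otimes X}(x)=x\otimes x,\qquad m_{YX}(x)=\{\langle x,u_0\rangle+\mu(x)\}\,x.\tag{S.4}$$

**Lemma 3.** *Assume also (D.1)–(D.4). Let $F=YX$, or let $F=X\otimes X$ with the Hilbert–Schmidt norm. Then $E\|\tilde{\mathbb M}F-\hat{\mathbb M}F\|\le C\rho_n$ for large $n$.*

*Proof.* We first check that $m_F$ is bounded and Lipschitz. Let $\Lambda(y)=1/(1+e^y)$ and $s(x)=G(x)+\phi\langle x,u_0\rangle$. By (2.2) and (S.3),

$$q(x)=E\Lambda(s(x)+\phi\varepsilon),\qquad\mu(x)=E\{\varepsilon\Lambda(s(x)+\phi\varepsilon)\}/q(x).$$

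On $\mathcal X$, the function $s$ is bounded and Lipschitz. The function $\Lambda$ is positive, decreasing, bounded and Lipschitz. Hence $q\ge c$, and $\mu$ is bounded and Lipschitz on $\mathcal X$. By (S.4), so is $m_F$. Moreover, (S.3), (D.1) and the normality of $\varepsilon$ give

$$E(T\mid X)\ge c,\qquad E(T^4+\|F\|^4\mid X)\le C.\tag{S.5}$$

Put $\Delta_i=\sum_lw_{il}F_l-m_F(X_i)$. Since $\tilde{\mathbb M}F-\hat{\mathbb M}F=n^{-1}\sum_i(1-\delta_i)\Delta_i$, it suffices to show that $E\|\Delta_i\|\le C\rho_n$.

Fix $i$, and let $E_*$ denote expectation given $X_1,\dots,X_n$. Let $I=\{l:D_{il}\le h\}$ and $N=|I|$, so that $i\in I$ and $N\ge1$. Define

$$\Sigma_0=\sum_{l\in I}K(D_{il}/h)T_l,\qquad\Sigma_1=\sum_{l\in I}K(D_{il}/h)T_l\{F_l-m_F(X_i)\}.$$

Then $\Delta_i=\Sigma_1/\Sigma_0$ whenever $\Sigma_0>0$. Under $E_*$, each sum has independent terms, whose second moments are bounded by (S.5). The $l$th term of $\Sigma_1$ has mean

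$$K(D_{il}/h)\,E(T_l\mid X_l)\,\{m_F(X_l)-m_F(X_i)\}.$$

This has norm at most $Ch$, because $\|X_l-X_i\|\le h/\min(w_0,1-w_0)$ for $l\in I$. Hence

$$E_*\|\Sigma_1\|\le C(Nh+N^{1/2}).$$

By (D.2) and (S.5), $E_*\Sigma_0\ge2c_0N$ for a constant $c_0>0$. Chebyshev's inequality shows that the event $B=\{\Sigma_0<c_0N\}$ has conditional probability at most $C/N$.

The weights are nonnegative and sum to at most one. So $\|\Delta_i\|\le C+\max_{l\in I}\|F_l\|$, even when $\Sigma_0=0$, and (S.5) gives $E_*\|\Delta_i\|^4\le CN$. Using the ratio off $B$ and Hölder's inequality on $B$, we obtain

$$E_*\|\Delta_i\|\le\frac{E_*\|\Sigma_1\|}{c_0N}+(CN)^{1/4}(C/N)^{3/4}\le C(h+N^{-1/2}).$$

Finally, given $X_i$, the count $N-1$ is binomial with $n-1$ trials. Since $h\to0$, (D.3) shows that its success probability $\nu$ is at least $\psi(h)$ almost surely. Thus

$$E(N^{-1}\mid X_i)=\int_0^1(1-\nu+\nu y)^{n-1}\,dy\le\frac1{n\nu}\le\frac1{n\psi(h)}.$$

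Jensen's inequality gives $EN^{-1/2}\le\{n\psi(h)\}^{-1/2}$, and so $E\|\Delta_i\|\le C\rho_n$. ∎

### S2. Proof of Theorem 1

By Lemmas 1 and 2 and (S.1), it suffices to show that

$$\|\hat g-\hat Au_0\|=O_p(n^{-1/2}),\qquad\zeta(\hat A)=o_p(1).\tag{S.6}$$

By (S.4),

$$\hat A=\frac1n\sum_iX_i\otimes X_i,\qquad\hat g-\hat Au_0=\frac1n\sum_ie_iX_i,\qquad\text{where } e=\delta\varepsilon+(1-\delta)\mu(X).$$

By (S.3), $q(X)\mu(X)=E\{(1-\delta)\varepsilon\mid X\}$. The Cauchy–Schwarz inequality then gives $q(X)\mu(X)^2\le E\{(1-\delta)\varepsilon^2\mid X\}$. Hence $E(e\mid X)=0$ and $E(e^2\mid X)\le\sigma^2$. It follows that $E\|\hat g-\hat Au_0\|^2\le\sigma^2E\|X\|^2/n$, which proves the first claim in (S.6).

For the second claim, let

$$R=\frac1n\sum_iZ_i\otimes W_i-E(Z\otimes W),\qquad R'=\frac1n\sum_iW_iW_i^T-E(WW^T).$$

The law of large numbers gives $\|R'\|=o_p(1)$. Since $W$ may have only two moments, we bound $R$ by a standard truncation. Split $Z\otimes W$ into two parts according to whether $\|W\|\le n^{1/4}\|Z\|$ or not. Their Hilbert–Schmidt norms are at most $n^{1/4}\|Z\|^2$ and $n^{-1/4}\|W\|^2$, respectively. Using the variance for the first part and the triangle inequality for the second, we get

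$$E\|R\|\le n^{-1/4}\big\{(E\|Z\|^4)^{1/2}+2E\|W\|^2\big\}.$$

Bounding the four blocks of $\hat A-S$ separately and using (S.1), we conclude that

$$\zeta(\hat A)\le\lambda_k^{-1}\eta+2\lambda_k^{-1/2}\|R\|+\|R'\|=o_p(1).\qquad∎$$

### S3. Proof of Theorem 2

The operator $\tilde A-\hat A$ is $(\tilde{\mathbb M}-\hat{\mathbb M})(X\otimes X)$ with its upper left block replaced by zero. This replacement does not increase the Hilbert–Schmidt norm. Lemma 3 therefore gives

$$\|\tilde A-\hat A\|+\|\tilde g-\hat g\|=O_p(\rho_n).\tag{S.7}$$

By (S.1) and (D.4), $\lambda_k^{-1}\rho_n\to0$. Combining (S.6) and (S.7), we find

$$\zeta(\tilde A)\le\zeta(\hat A)+\lambda_k^{-1}\|\tilde A-\hat A\|=o_p(1),\qquad\|\tilde g-\tilde Au_0\|=O_p(n^{-1/2}+\rho_n).$$

Lemmas 1 and 2, with (S.1), complete the proof. ∎

**Remark 4.** The display for $\tilde U$ in Li et al. (2018) has $\langle Z_i,\hat v_j\rangle W_l$ in one term where their kernel imputation formula gives $\langle Z_l,\hat v_j\rangle W_l$. Theorem 2 holds for either version. The change adds $n^{-1}\sum_{i,l}(1-\delta_i)w_{il}\,W_l\otimes(Z_i-Z_l)$ to the lower left block of $\tilde A$. This term has norm at most $Ch$, so (S.7) still holds, and Lemma 2 does not require symmetry.

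## References

- Cardot H, Johannes J. Thresholding projection estimators in functional linear models. *Journal of Multivariate Analysis*. 2010; 101:395–408.
- Cheng PE. Nonparametric estimation of mean functionals with data missing at random. *Journal of the American Statistical Association*. 1994; 89:81–87.
- Ciarlet PG. *The Finite Element Method for Elliptic Problems*. North-Holland; Amsterdam: 1978.
- Davis C, Kahan WM. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*. 1970; 7:1–46.
- Ferraty F, Sued M, Vieu P. Mean estimation with data missing at random for functional covariables. *Statistics*. 2013; 47:688–706.
- Györfi L, Kohler M, Krzyżak A, Walk H. *A Distribution-Free Theory of Nonparametric Regression*. Springer; New York: 2002.
- Hall P, Horowitz JL. Methodology and convergence rates for functional linear regression. *The Annals of Statistics*. 2007; 35:70–91.
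- Hörmann S, Kidziński Ł. A note on estimation in Hilbertian linear models. *Scandinavian Journal of Statistics*. 2015; 42:43–62.
- Kim JK, Yu CL. A semiparametric estimation of mean functionals with nonignorable missing data. *Journal of the American Statistical Association*. 2011; 106:157–165.
- Li T, Xie F, Feng X, Ibrahim JG, Zhu H. Functional linear regression models for nonignorable missing scalar responses. *Statistica Sinica*. 2018; 28:1867–1886.
- Shin H. Partial functional linear regression. *Journal of Statistical Planning and Inference*. 2009; 139:3405–3418.
- Tang N, Zhao P, Zhu H. Empirical likelihood for estimating equations with nonignorably missing data. *Statistica Sinica*. 2014; 24:723–747.
- Wahl M. A note on the prediction error of principal component regression. 2018. arXiv:1811.02998.
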